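# Reload Cost Models: A Near-Quadratic Lower Bound on Their Size

Claude

*Autonomous unpublished manuscript*

**With $k$ colors, the colored graph formulation of reload costs uses order $k^2$ inequalities per node and commodity. We ask whether a model tailored to the cost table can be much smaller and equally strong, and we show that in the worst case it cannot. For every $\varepsilon>0$ there is a $\gamma>0$ such that, for all large $k$, some metric table with costs 1 and 2 has the following property. On suitable networks, every valid linear model of the arc flows and their reload cost that is within a factor $1+\gamma$ of the colored graph relaxation needs $k^{2-\varepsilon}$ inequalities per node and commodity. This holds for a single commodity, for single-source spanning trees, and for uncapacitated network design. For all-pairs spanning trees it holds for models that contain the relaxation. The proof also shows that stable set polytopes of bipartite graphs with $m$ vertices on each side can have extension complexity $m^{2-o(1)}$. The published bounds were $\Omega(m\log m)$ and $O(m^2/\log m)$. The tables and graphs come from a random construction.**

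**Keywords:** reload costs; network design; extended formulations; nonnegative rank; stable set polytopes; optimal transport

## 1. INTRODUCTION

Traffic that changes technology or carrier at a node incurs a reload cost. Such costs are described by coloring the edges of a network with $k$ colors and giving a table $R$, where $R_{uv}$ is the price of moving one unit of flow from color $u$ to color $v$. The cost of a route is then a quadratic function of its arc variables, and an integer programming approach must begin by linearizing it.

Gamvros, Gouveia, and Raghavan [10] studied how to do this well for the reload cost spanning tree problem (RCSTP) and its network design variants. Their LINE-GRAPH formulation has a variable for each commodity and each pair of consecutive arcs. Their COLORED-GRAPH formulation has one for each commodity, node, and pair of colors. They proved that the two give the same linear programming bound under the triangle inequality. They found the second to be faster, but it too becomes large quickly.

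Can the compression be taken further? For some tables it can. If all reloads cost the same, the clique on the colors at a node can be replaced by a star, and order $k$ inequalities suffice. A modeler who knows $R$ is also free to introduce auxiliary variables that have nothing to do with flows. Dimension is no obstacle, since the cost at a node is a function of only $2k$ flow values.

We show that the exponent 2 cannot be lowered, even if a fixed small fraction of the bound is given up. For $n\ge 2k$ nodes and a worst-case metric table, we obtain these lower bounds on the number of inequalities:

- $nk^{2-\varepsilon}$ for a single commodity;
- $n^2k^{2-\varepsilon}$ for the single-source RCSTP;
- $n^3k^{2-\varepsilon}$ for uncapacitated network design, and for reformulations of the relaxation of the all-pairs RCSTP.

Each bound matches the size of the corresponding colored graph model up to a factor $O(k^\varepsilon)$. Theorems 5.1 and 5.2 give the precise statements.

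Reload costs were introduced by Wirth and Steffan [19], and much of the subsequent theory concerns computational complexity and approximation (see [2, 9]). The work closest to ours comes from the study of extended formulations, which began with Yannakakis [20]. The extension complexity of a polytope is the least number of inequalities in a linear system that projects onto it. A table with two values is a graph, and our question then concerns the edge polytope and the stable set polytope of a bipartite graph. With $m$ vertices on each side, Fiorini et al. [8] proved an upper bound of $O(m^2/\log m)$ for the edge polytope. Aprile et al. [3] deduced the same bound for the stable set polytope and proved a lower bound of $\Omega(m\log m)$, the best published one that we know. We close this gap up to a factor $m^{o(1)}$.

Three other results put the question in context. Kwan et al. [14] showed that lifting saves a square root for random polytopes of fixed dimension, so a count of facets can mislead. Liu [16] showed that extension complexity is not additive under Cartesian products, so a bound for one node cannot simply be multiplied by the number of nodes. A recent preprint [21] gives a near-cubic lower bound for the spanning tree polytope.

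Our proof borrows several tools. Its frame is the hyperplane separation bound of Fiorini, as used by Rothvoss [18]. The set system of Section 3.1 is a simplified form of a construction from certificate complexity due to Balodis et al. [4]. The weights of Section 3.3 are truncated likelihood ratios, as in pseudocalibration [5, 7]. The decomposition of Section 4.1 comes from lifting theorems [11–13, 17], and the sampling step of Section 4.2 is in the spirit of [15]. What we add is a disjointness graph with unequal densities, in which the signed weights cancel on both sides of the bipartition. The proofs use no outside results beyond Farkas' lemma and standard probability inequalities.

Section 2 defines models and relates them to matrices. Section 3 constructs the graph behind the table, and Section 4 proves the lower bound for it. Section 5 derives the consequences for reload costs and for polytopes. Section 6 concludes.

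## 2. MODELS AND SLACK MATRICES

We write $[\mathcal E]$ for the indicator of a statement $\mathcal E$, and $x_+$ for $\max(x,0)$.

### 2.1. The Two Formulations

Throughout, $R$ is symmetric, has zero diagonal, and is the same at every node. Edge $\{i,j\}$ has color $C_{ij}$. A commodity is a pair $(s,t)$ with positive demand, and $y^{st}_{ij}$ is the fraction of it that uses arc $(i,j)$. Its net outflow from node $j$ in color $u$ is
$$o^{st}_j(u)=\sum_{i:\,C_{ij}=u}\big(y^{st}_{ji}-y^{st}_{ij}\big).$$

Fix a commodity and a node $j\ne s,t$, and drop the superscripts. LINE-GRAPH has variables $f_{ijl}\ge0$ with $y_{ij}=\sum_l f_{ijl}$ and $y_{jl}=\sum_i f_{ijl}$. It charges $\sum_{i,l}R_{C_{ij}C_{jl}}f_{ijl}$ at $j$. COLORED-GRAPH has variables $h_{uv}\ge0$ with $o_j(u)=\sum_v(h_{vu}-h_{uv})$. It charges $\sum_{u,v}R_{uv}h_{uv}$ at $j$. In both, the objective is the sum of the charges, weighted by demand.

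Both formulations also have design variables $0\le x_e\le1$, and constraints $y_{ij}+y_{ji}\le x_{\{i,j\}}$. For the RCSTP they route a unit flow between every pair of nodes and require $\sum_e x_e=n-1$. The network design version drops this equation, and the single-source version directs the design variables [10, Sections 6.1 and 6.6].

Call a function $\varphi$ on the colors a *potential* if $\varphi(v)-\varphi(u)\le R_{uv}$ for all $u,v$. Substituting this inequality into either charge gives
$$\text{charge at } j\ \ge\ \sum_u\varphi(u)\,o_j(u). \tag{2.1}$$

For the problem at hand, let $P_{LG}$ be the set of pairs $(y,z)$ such that the LINE-GRAPH relaxation has a solution with arc flows $y$ and objective value at most $z$. Define $P_{CG}$ in the same way for COLORED-GRAPH.

A *model* is any system of linear equations and inequalities in $y$, $z$, and auxiliary variables. Its coefficients may depend arbitrarily on the network, the table, and the demands. Its *size* is the number of its inequalities, including bounds on variables. Let $P$ be its projection onto $(y,z)$.

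- The model is *valid* if $P$ contains $(y,z)$ whenever $y$ is the routing of an integer solution and $z$ is its reload cost.
- The model is *$\gamma$-strong* if $(y,(1+\gamma)z)\in P_{LG}\cup P_{CG}$ for every $(y,z)\in P$.

A model that is at least as tight as either formulation is thus $\gamma$-strong for every $\gamma\ge0$.

### 2.2. From Models to Matrices

The nonnegative rank of a nonnegative matrix is the least number of nonnegative rank-one matrices that sum to it. Suppose that a feasible system with $w$ inequalities implies an affine inequality $\ell\ge0$. By Farkas' lemma, on the feasible set $\ell$ is a nonnegative combination of the $w$ slacks and the constant 1. Evaluating these $w+1$ functions at lifts of given points yields the following standard fact [6, 20].

**Proposition 2.1.** *Suppose that the projection of a system with $w$ inequalities contains points $p_i$ and satisfies affine inequalities $\ell_j\ge0$. Then the matrix $(\ell_j(p_i))$ has nonnegative rank at most $w+1$.*

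We will apply it to the following matrices. Let $H=(U,V,E)$ be a bipartite graph and let $N\ge1$. The matrix $M_N(H)$ has a row for each pair $(h,uv)$ with $1\le h\le N$ and $uv\in E$. It has a column for each $N$-tuple $(S_1,\dots,S_N)$ of stable sets of $H$. Its entries are
$$1-[u\in S_h]-[v\in S_h]\ \in\{0,1\}. \tag{2.2}$$
Later, the vertices of $H$ will be colors, and $h$ will range over pairs consisting of a node and a commodity.

## 3. THE HARD GRAPH

In this section, we construct a random bipartite graph, a family of stable sets, and weights with which to test a factorization. Fix $0<\varepsilon\le1$ and an integer $c>68/\varepsilon$.

### 3.1. Two Set Families

Choose a positive integer $\ell$ with $2^\ell>432c^2(\ell+1)$, and put $K=2^{\ell^2}$ and $r=(\ell+1)K$. Let $X_1$ consist of $2^{\ell+1}$ disjoint rows, each with $K$ elements. Let $X_2$ have one new element for each sequence of $\ell$ rows, so that $|X_2|=2^\ell K>432c^2r$. Put $X=X_1\cup X_2$.

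A member of $\mathcal A$ consists of one sequence in $X_2$ together with all elements of the rows in that sequence. To form a member of $\mathcal B$, choose half of the rows and one element from each chosen row. Then add the $K$ sequences that use only unchosen rows. Members of $\mathcal A$ have at most $\ell K+1\le r$ elements, and members of $\mathcal B$ have $2^\ell+K\le r$ elements.

Any $A\in\mathcal A$ meets any $B\in\mathcal B$. They meet in $X_1$ if the sequence of $A$ uses a chosen row of $B$, and in $X_2$ otherwise.

A subset of $X_2$ with fewer than $2^\ell K$ elements omits a sequence, and so it is disjoint from a member of $\mathcal A$. A subset of $X_1$ with fewer than $2^\ell K$ elements contains fewer than half of the rows in full, and so it is disjoint from a member of $\mathcal B$. We record these properties, which are symmetric in the two sides.

**Proposition 3.1.** *All members of $\mathcal A$ and $\mathcal B$ have at most $r$ elements, and the following hold.*

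*(i) Every member of $\mathcal A$ meets every member of $\mathcal B$.*

*(ii) Every member of $\mathcal A$ meets $X_2$, and every member of $\mathcal B$ meets $X_1$.*

*(iii) Every subset of $X_2$ of size at most $432c^2r$ is disjoint from some member of $\mathcal A$. The same is true of $X_1$ and $\mathcal B$.*

### 3.2. Labels and Probes

From now on $c$, $r$, and $X$ are constants, and $D$ is a sufficiently large integer. Constants in $O(\cdot)$ do not depend on $D$. Put
$$m=D^{cr},\quad Q=D^r=m^{1/c},\quad \sigma=\frac1{36c},\quad \tau=36cr,\quad p=D^{-\sigma},\quad q=D^{\sigma-1}.$$
Then $pq=1/D$ and $p^{-\tau}=Q$.

A *label* is a subset of $X\times\{1,\dots,D\}$. A random *left label* contains each position $(i,j)$ independently with probability $\rho_i$, where $\rho_i=p$ for $i\in X_1$ and $\rho_i=q$ for $i\in X_2$. A random *right label* is defined with $X_1$ and $X_2$ exchanged.

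Let $|U|=|V|=m$. Give the vertices of $U$ independent left labels and the vertices of $V$ independent right labels. In the graph $H=(U,V,E)$, we join $u$ to $v$ when their labels are disjoint.

A *probe* is a vector $J\in\Omega=\{1,\dots,D\}^X$. The *density* of a set of probes is its size divided by $|\Omega|$. The *trace* of a label $\alpha$ under $J$ is
$$\alpha_J=\{i\in X:(i,J_i)\in\alpha\}.$$

Let $S_J$ consist of the vertices of $U$ whose trace contains a member of $\mathcal A$, and the vertices of $V$ whose trace contains a member of $\mathcal B$. By Proposition 3.1(i), the labels of a left and a right vertex of $S_J$ share a position. Hence $S_J$ is stable. We put $M(uv,J)=[u\notin S_J\text{ and }v\notin S_J]$, which agrees with (2.2) on edges.

### 3.3. The Test Weights

For $a,Z\subseteq X$, define
$$\lambda_Z(a)=\prod_{i\in Z}\frac{[i\in a]}{\rho_i},\qquad \chi_Z(a)=\prod_{i\in Z}\Big(\frac{[i\in a]}{\rho_i}-1\Big).$$
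On the trace of a random left label, $\lambda_Z$ has mean 1, and $\chi_Z$ has mean 0 unless $Z=\emptyset$. Let $\mathcal Z$ be the family of subsets of $X_1$ of size at most $\tau$, and put
$$\psi(a)=[a\cap X_2=\emptyset]\sum_{Z\in\mathcal Z}\chi_Z(a),\qquad 
\zeta(a)=4^{|X|+1}\sum_{A\in\mathcal A}\sum_{Z\in\mathcal Z}\lambda_{A\cup Z}(a). \tag{3.1}$$
Define $\psi'$ and $\zeta'$ for right labels by exchanging $(X_1,\mathcal A)$ with $(X_2,\mathcal B)$. Finally, put
$$\Theta(a,b)=\psi(a)\psi'(b)-\zeta(a)|\psi'(b)|-|\psi(a)|\zeta'(b), \tag{3.2}$$
$$\delta=\tfrac14e^{-|X|},\qquad \gamma=\frac{\delta}{20\cdot64^{|X|}}.$$
We write $\Theta(uv,J)$ for the value of $\Theta$ on the traces of $u$ and $v$ under $J$. The test weight is $W(uv,J)=\Theta(uv,J)-\delta$.

The idea behind these definitions is as follows. To an observer of few coordinates, the signed weight $\psi$ makes the trace appear to contain all of $X_1$. On the other hand, when a large set of left vertices avoids $S_J$, this is almost always explained by a few coordinates missing from their traces. Proposition 3.1(iii) forces one of these coordinates into $X_1$, and then $\psi$ cancels. A large set of edges has many distinct ends on at least one side, so it suffices to have this cancellation available on both sides. The terms $\zeta$ and $\zeta'$ penalize sets that fail to avoid $S_J$.

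We need two identities for $\psi$. Since $|\chi_Z|\le\sum_{Z'\subseteq Z}\lambda_{Z'}$, we have
$$|\psi|\le2^{|X|}\sum_{Z\in\mathcal Z}\lambda_Z. \tag{3.3}$$
If $i\in X_1\setminus a$, then $\chi_{Z\cup\{i\}}(a)=-\chi_Z(a)$ for $i\notin Z$. The sum in (3.1) therefore collapses to its top degree:
$$\psi(a)=[a\cap X_2=\emptyset]\sum_{Z\subseteq X_1\setminus\{i\},\ |Z|=\tau}\chi_Z(a). \tag{3.4}$$

Next we bound the weights. We have $|\psi|=O(p^{-\tau})=O(Q)$ and $\zeta=O(p^{-\tau}D^r)=O(Q^2)$. Hence, for large $D$,
$$|\Theta|,\ |W|\le\Lambda:=Q^4. \tag{3.5}$$
For a fixed probe and random labels, $\mathbb E|\psi|\le4^{|X|}$ and $\mathbb E\zeta\le4\cdot16^{|X|}$. The two labels are independent, so $\mathbb E|W|\le10\cdot64^{|X|}=\delta/(2\gamma)$.

We now compute the weight of the matrix itself. If $\zeta$ or $\zeta'$ is nonzero, then $M=0$. If $\psi\psi'\ne0$, then the left trace lies in $X_1$ and the right trace lies in $X_2$. In that case $M=1$ by Proposition 3.1(ii). Thus $M\Theta=\psi\psi'$.

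Moreover, when $\psi\psi'\neq0$ the labels do not meet at any probed position $(i,J_i)$. Adjacency then depends only on the other $(D-1)|X|$ positions, which are independent of the traces. For fixed $u$, $v$, and $J$, it follows that
$$\mathbb E\big([uv\in E]\,M\Theta\big)=(1-q)^{|X|}(1-1/D)^{(D-1)|X|}\ge2\delta.$$
Define the *score* of the labeling by
$$Y=\mathbb E_{J}\sum_{e\in E}\big(M(e,J)W(e,J)-\gamma|W(e,J)|\big), \tag{3.6}$$
where $J$ is uniform in $\Omega$. Each of the $m^2$ pairs contributes at least $2\delta-\delta-\delta/2$ to its expectation. This gives the following.

**Proposition 3.2.** *The score is always at most $\Lambda m^2$, and its expectation over the labels is at least $\delta m^2/2$.*

## 4. THE LOWER BOUND

In this section, we show that a single nonnegative rank-one term collects little weight. We first study one random label (Section 4.1), then all labels of $H$ together (Section 4.2), and then factorizations (Section 4.3).

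### 4.1. One Random Label

Fix any right label $\beta$ and any set $\mathcal J$ of probes of density at least $m^{-5}$. Let $\alpha$ be a random left label. We show that the average of $\Theta(\alpha_J,\beta_J)$ over $\mathcal J$ is very unlikely to exceed $\delta/4$. We write $\operatorname{av}_{\mathcal P}$ for an average over $J\in\mathcal P$.

*Step 1: Decomposition into pieces.* Put $\theta_i=D^{-1/2}$ for $i\in X_1$ and $\theta_i=D^{\sigma/2-1}$ for $i\in X_2$, and let $\theta(Z)=\prod_{i\in Z}\theta_i$. Since $\sigma\le1/3$,
$$\theta_i/\rho_i\le D^{-\sigma/2}\quad\text{for all } i\in X. \tag{4.1}$$

Let $\mathcal J'$ be any set of probes of density at least $m^{-6}$. Choose $I\subseteq X$ and values $j=(j_i)_{i\in I}$ to maximize $|\{J\in\mathcal J':J_I=j\}|/\theta(I)$. Call $\mathcal P=\{J\in\mathcal J':J_I=j\}$ a *piece*. By maximality,
$$\Pr_{J\in\mathcal P}(J_Z=j')\le\theta(Z)\quad\text{for all } Z\subseteq X\setminus I\text{ and all } j'. \tag{4.2}$$
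Comparison with $I=\emptyset$ gives $\theta(I)m^{-6}|\Omega|\le|\mathcal P|\le D^{-|I|}|\Omega|$. Writing $I_1=I\cap X_1$ and $I_2=I\cap X_2$, we obtain $|I_1|/2+\sigma|I_2|/2\le6cr$. Therefore
$$|I_1|\le12cr,\qquad |I_2|\le432c^2r. \tag{4.3}$$

Now split $\mathcal J$ into at most $2^{|X|}$ classes according to $\beta_J$. Remove pieces from each class until what remains of it has density below $m^{-6}$. The leftover probes form at most a fraction $2^{|X|}/m$ of $\mathcal J$. They contribute at most $2^{|X|}\Lambda/m\le\delta/8$ to $\operatorname{av}_{\mathcal J}\Theta$.

Fix a piece $\mathcal P$. On it, $\beta_J$ has a constant value $b$, so (3.2) gives
$$\operatorname{av}_{\mathcal P}\Theta\le|\psi'(b)|\,\big(|\operatorname{av}_{\mathcal P}\psi(\alpha_J)|-\operatorname{av}_{\mathcal P}\zeta(\alpha_J)\big). \tag{4.4}$$

*Step 2: Concentration on the free coordinates.* For $Z\subseteq X\setminus I$, put $L_Z=\operatorname{av}_{\mathcal P}\lambda_Z(\alpha_J)$. Call $\alpha$ *regular* if $|L_Z-1|\le1/2$ for all such $Z$. Let $\kappa=504c^2r$, and let $J^1,\dots,J^{2\kappa}$ be independent uniform elements of $\mathcal P$. Then
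$$\mathbb E_\alpha(L_Z-1)^{2\kappa}=\mathbb E_{J^1,\dots,J^{2\kappa}}\ \mathbb E_\alpha\prod_{l=1}^{2\kappa}\big(\lambda_Z(\alpha_{J^l})-1\big).$$

Call $(l,i)$, with $i\in Z$, a *repeat* if $J^l_i=J^{l'}_i$ for some $l'<l$. If some probe agrees with no other probe in any coordinate of $Z$, its factor has mean zero and is independent of the rest. The inner expectation then vanishes.

Otherwise there are at least $\kappa$ repeats. To see this, for each repeat $(l,i)$ link $l$ to the first index with the same value in coordinate $i$. These links cover all $2\kappa$ indices.

Expanding the product shows that the inner expectation has absolute value at most $4^\kappa\prod_{(l,i)}\rho_i^{-1}$, where the product is over the repeats. Exposing the probes in order and using (4.2), a prescribed set of pairs $(l,i)$ consists of repeats with probability at most $\prod_{(l,i)}2\kappa\theta_i$. There are $O(1)$ such sets. By (4.1),
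$$\mathbb E_\alpha(L_Z-1)^{2\kappa}=O(D^{-\sigma\kappa/2})=O(m^{-7}).$$
By Markov's inequality and a union bound over $Z$, the label is regular except with probability at most $m^{-6}$.

*Step 3: Labels that contain the fixed positions.* Suppose that $\alpha$ is regular and contains $(i,j_i)$ for every $i\in I_1$. For $Z\in\mathcal Z$,
$$\operatorname{av}_{\mathcal P}\lambda_Z=p^{-|Z\cap I_1|}L_{Z\setminus I}\le2p^{-|I_1|}.$$
Hence $|\operatorname{av}_{\mathcal P}\psi|\le2\cdot4^{|X|}p^{-|I_1|}$ by (3.3).

By (4.3) and Proposition 3.1(iii), some $A\in\mathcal A$ is disjoint from $I_2$. Also $I_1\in\mathcal Z$. Keeping only the corresponding term of $\zeta$ gives
$$\operatorname{av}_{\mathcal P}\zeta\ge4^{|X|+1}p^{-|I_1|}L_{A\setminus I}\ge2\cdot4^{|X|}p^{-|I_1|}.$$
So the right side of (4.4) is at most zero.

*Step 4: Labels that miss a fixed position.* For $Z\subseteq X_1$ with $|Z|=\tau$, put
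$$\Gamma_Z=\operatorname{av}_{\mathcal P}\big([\alpha_J\cap X_2=\emptyset]\,\chi_Z(\alpha_J)\big).$$
If $\alpha$ misses $(i,j_i)$ for some $i\in I_1$, then (3.4) applies with this $i$ throughout $\mathcal P$. Thus $|\operatorname{av}_{\mathcal P}\psi|\le\sum_Z|\Gamma_Z|$.

We bound $\Gamma_Z$ for an unconditioned label $\alpha$. The indicator depends only on the part of $\alpha$ over $X_2$, and $\chi_Z$ depends only on the part over $X_1$. For two probes $J$ and $J'$,
$$\mathbb E_\alpha\,\chi_Z(\alpha_J)\chi_Z(\alpha_{J'})=(1/p-1)^\tau\,[J_Z=J'_Z].$$
Since $|Z\setminus I|\ge24cr$, inequality (4.2) gives
$$\mathbb E_\alpha\Gamma_Z^2\le Q\Pr_{J,J'\in\mathcal P}(J_Z=J'_Z)\le QD^{-12cr}=Qm^{-12}.$$

Steps 2–4, together with (4.4) and $|\psi'|=O(Q)$, show that every piece satisfies
$$\mathbb E_\alpha(\operatorname{av}_{\mathcal P}\Theta)_+\le\Lambda m^{-6}+O(Q^{3/2})m^{-6}\le m^{-5}.$$
By Markov's inequality, the pieces together contribute more than $\delta/8$ to $\operatorname{av}_{\mathcal J}\Theta$ with probability at most $8m^{-5}/\delta\le m^{-4}$. Adding the leftover probes, we have proved the following.

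**Proposition 4.1.** *For every fixed right label $\beta$ and every fixed set $\mathcal J$ of probes of density at least $m^{-5}$,*
$$\Pr_\alpha\big(\operatorname{av}_{\mathcal J}\Theta(\alpha_J,\beta_J)>\delta/4\big)\le m^{-4}.$$
*The same holds with left and right exchanged.*

### 4.2. All Labels Together

In Proposition 4.1, the label is drawn after the set of probes is fixed. A factorization, however, is chosen after the graph is known, and there are too many sets of probes for a union bound. We therefore replace sets of probes by short lists.

Put $\Delta=Q^{15}$. A *bundle* is a set of exactly $\Delta$ pairs in $U\times V$ whose left ends are all distinct or whose right ends are all distinct. We treat bundles of the first kind, and we condition on all right labels.

A *list* is a sequence of $Q^9$ probes. A list *flags* a left label $\alpha$ if, for the label $\beta$ of some $v\in V$, the average of $\Theta(\alpha_J,\beta_J)$ over the list exceeds $\delta/2$. A list is *selective* if it flags a random left label with probability at most $m^{-2}$. These notions do not depend on the labels given to $U$.

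A fixed selective list flags the labels of more than $Q^{10}$ vertices of $U$ with probability at most $(m\cdot m^{-2})^{Q^{10}+1}$. There are $D^{|X|Q^9}\le2^{Q^{10}}$ lists. So, except with probability $1/m$, every selective list flags at most $Q^{10}$ vertices of $U$. Assume that this is the case.

Let $F$ be a bundle with distinct left ends, and let
$$\mathcal J=\Big\{J:\sum_{e\in F}\Theta(e,J)>\delta\Delta\Big\}.$$
Suppose that $\mathcal J$ has density at least $m^{-5}$. Draw a list of independent uniform probes from $\mathcal J$, and independently draw a new left label.

For each $v\in V$, the average of $\Theta$ over $\mathcal J$ exceeds $\delta/4$ with probability at most $m^{-4}$, by Proposition 4.1. By Hoeffding's inequality, the average over the list exceeds the average over $\mathcal J$ by more than $\delta/4$ with probability at most
$$\exp\big(-\delta^2Q^9/(32\Lambda^2)\big)=\exp(-\delta^2Q/32)\le m^{-4}.$$
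The new label is therefore flagged with probability at most $2m^{-3}\le m^{-2}$. It follows that some list of probes from $\mathcal J$ is selective.

Average $\sum_{e\in F}\Theta(e,J)$ over that list. The result exceeds $\delta\Delta$, by the definition of $\mathcal J$. But at most $Q^{10}$ pairs of $F$ have a flagged left end, so the result is at most $Q^{10}\Lambda+\delta\Delta/2$. Since $Q^{10}\Lambda=\Delta/Q$, this is a contradiction for large $D$. Thus $\mathcal J$ has density below $m^{-5}$.

The same argument handles bundles with distinct right ends, again except with probability $1/m$. Also, Proposition 4.1 with $\mathcal J=\Omega$ shows that $\mathbb E_J\Theta(uv,J)\le\delta/4$ for all pairs $uv$, except with probability $m^{-2}$.

The three exceptional events have total probability at most $3/m$. By Proposition 3.2, they account for at most $3\Lambda m\le\delta m^2/4$ of the expected score. Some labeling therefore avoids all three and has score at least $\delta m^2/4$. In terms of $W=\Theta-\delta$, this reads as follows.

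**Proposition 4.2.** *For all large $D$, there is a labeling such that*

*(i) the score satisfies $Y\ge\delta m^2/4$;*

*(ii) $\mathbb E_JW(e,J)\le-3\delta/4$ for every $e\in E$;*

*(iii) $\Pr_J\big(\sum_{e\in F}W(e,J)>0\big)\le m^{-5}$ for every bundle $F$.*

### 4.3. Counting the Terms of a Factorization

Fix such a labeling, and let $F\subseteq E$ be nonempty. Set one edge aside, and remove bundles from the rest for as long as possible. A set containing no bundle has fewer than $\Delta$ distinct ends on each side. The remaining edges, together with the one set aside, thus form a set $F_0$ with $1\le|F_0|\le\Delta^2$. Put
$$T_F(J)=\sum_{e\in F_0}W(e,J)+\sum_{\text{removed bundles }F'}\Big(\sum_{e\in F'}W(e,J)\Big)_+.$$
Clearly $T_F(J)\ge\sum_{e\in F}W(e,J)$.

The first sum in $T_F$ has mean at most $-3\delta/4$ and absolute value at most $\Delta^2\Lambda=Q^{34}$. The second lies between 0 and $m^2\Lambda$, and by Proposition 4.2(iii) its mean is at most $\Lambda m^{-3}$. Its second moment is thus at most $\Lambda^2/m$. Consequently,
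$$\mathbb E\,T_F\le-\delta/2,\qquad \mathbb E\,T_F^2\le4Q^{68}. \tag{4.5}$$

Now let $J^1,\dots,J^N$ be independent uniform probes. Let $F_1,\dots,F_N\subseteq E$, and suppose that $\nu\ge1$ of these sets are nonempty. Let $T$ be the sum of $T_{F_h}(J^h)$ over the nonempty sets. By (4.5), $T$ has mean $-\mu\le-\nu\delta/2$ and variance at most $4\nu Q^{68}$. Since $T_+\le(T+\mu)^2/(4\mu)$, we obtain
$$\mathbb E\Big(\sum_{h=1}^N\sum_{e\in F_h}W(e,J^h)\Big)_+\le\frac{2Q^{68}}{\delta}. \tag{4.6}$$
This bound does not depend on $N$, and it also holds when all the sets are empty.

Let $M'$ be a nonnegative matrix that differs from $M_N(H)$ by at most $\gamma$ in each entry. Write $\mathbf S$ for the random column $(S_{J^1},\dots,S_{J^N})$. By (3.6) and Proposition 4.2(i),
$$\mathbb E\sum_{h,e}M'\big((h,e),\mathbf S\big)\,W(e,J^h)\ge NY\ge N\delta m^2/4. \tag{4.7}$$

Consider one nonzero term $\xi(h,e)\,\xi'(\mathbf S)$ of a nonnegative factorization of $M'$. Scale it so that $\max\xi=1$. Then $0\le\xi'\le1+\gamma\le2$. Write $\xi=\int_0^1[\xi>x]\,dx$ and apply (4.6) to each level set. This shows that the term contributes at most $4Q^{68}/\delta$ to the left side of (4.7). The number of terms is therefore at least
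$$\frac{\delta^2}{16}\,N\,m^{2-68/c}.$$

So far $m$ has had the form $D^{cr}$. Every large integer is within a factor 2 of a number of this form that does not exceed it, and we may add isolated vertices. Since $68/c<\varepsilon$, the constant factors are absorbed, and we arrive at our main result.

**Theorem 4.3.** *For every $\varepsilon>0$ there is a $\gamma>0$ with the following property. For all large $m$ there is a bipartite graph $H$, with $m$ vertices on each side, such that for every $N\ge1$, every nonnegative matrix within $\gamma$ of $M_N(H)$ in each entry has nonnegative rank at least $Nm^{2-\varepsilon}$.*

## 5. CONSEQUENCES FOR RELOAD COST MODELS

Given $\varepsilon>0$ and a large $k$, take $H$ and $\gamma$ from Theorem 4.3, with $m=\lfloor k/2\rfloor$ and with $\varepsilon/2$ in place of $\varepsilon$. The colors are the vertices of $H$, plus one unused color if $k$ is odd. Put $R_{uv}=1$ if $uv\in E$, and $R_{uv}=2$ for every other pair of distinct colors. This table satisfies the triangle inequality.

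For a stable set $S$, let $\varphi_S$ equal $-1$ on $S\cap U$, $+1$ on $S\cap V$, and 0 elsewhere. Its values differ by 2 only on nonadjacent colors, so $\varphi_S$ is a potential.

For $n\ge2k$, our networks have $g=\lfloor n/6\rfloor$ *hubs*, at most $g$ *sources*, at most $g$ *sinks*, and one *port* for each color in $U\cup V$. Each port in $U$ is joined to all sources and hubs. Each port in $V$ is joined to all hubs and sinks. Every edge at a port has the color of that port. We bring the number of nodes to $n$ by attaching pendant nodes to a source.

There is a unit demand from each source to each sink, and no other demand. For $uv\in E$, the *hub route* $s,u,h,v,t$ has reload cost 1.

### 5.1. A Single Commodity

Take one source and one sink, so that the integer routings are the $s$–$t$ paths. Here the result can be stated in terms of the integrality gap alone. We allow routing costs on the edges, which enter the objective but not the constraints.

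Given stable sets $S_1,\dots,S_g$, assign routing cost $[w\notin S_h]$ to the edge between hub $h$ and port $w$. Give all other edges routing cost 0. A path with two or more reloads costs at least 2. Every other path has the form $s,u,h,v,t$ and costs
$$R_{uv}+2-[u\in S_h]-[v\in S_h]\ge2.$$

A valid model with gap at most $1+\gamma/2$ must therefore imply that $z$ plus the routing cost is at least $2/(1+\gamma/2)\ge2-\gamma$. At the hub routes, the slacks with respect to $2-\gamma$ form the matrix $M_g(H)+\gamma$, where $\gamma$ is added to every entry. By Proposition 2.1 and Theorem 4.3, the model has size at least $gm^{2-\varepsilon/2}-1\ge nk^{2-\varepsilon}$. Renaming $\gamma/2$ as $\gamma$ gives the following.

**Theorem 5.1.** *For every $\varepsilon>0$ there is a $\gamma>0$ such that, for all large $k$ and all $n\ge2k$, there is a single-commodity instance with $n$ nodes, $k$ colors, and symmetric reload costs 1 and 2 with the following property. Every valid model whose integrality gap is at most $1+\gamma$ for all routing costs in $\{0,1\}$ has size at least $nk^{2-\varepsilon}$.*

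The shortest path formulation in the colored graph solves these instances exactly with $O(nk^2)$ inequalities.

### 5.2. Trees and Network Design

Now take $g$ sinks and either one source or $g$ sources. Add a cycle of a single color through all sources and sinks, and call it the *ring*. Travel along the ring incurs no reload cost.

Choose a stable set $S_{s,t,h}$ for each commodity and hub. By (2.1), every $\gamma$-strong model implies
$$(1+\gamma)z\ \ge\ \sum_{(s,t)}\sum_h\sum_w\varphi_{S_{s,t,h}}(w)\,o_h^{st}(w). \tag{5.1}$$

Suppose that one commodity takes the hub route $s,u,h,v,t$ and all others stay on the ring. Then $z=1$, and the slack in (5.1) is
$$1+\gamma-[u\in S_{s,t,h}]-[v\in S_{s,t,h}].$$
These slacks form the matrix $M_N(H)+\gamma$, where $N$ is the number of commodities times $g$. It remains to check, for each problem, that the model must contain suitable points.

For the single-source RCSTP, $N=g^2$. Take the hub route and all ring edges except the two at $t$. These edges contain no cycle. Any spanning tree that extends them has the required routing.

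For uncapacitated network design with $g$ sources, $N=g^3$. Install all edges. Each of the required routings is then an integer solution.

For the all-pairs RCSTP with $g$ sources, again $N=g^3$, and we use fractional points of the relaxation described in Section 2.1. Put $x_e=1/2$ on the $2g$ ring edges. Put $x_e=1$ on a forest of $n-2g$ edges that attaches all other nodes to the ring. Spread the remaining $g-1$ units evenly over the other edges, so that each gets some $\eta\in(0,1]$.

Then $\sum_ex_e=n-1$. Every pair of nodes can send a unit flow, using the forest and the two directions around the ring. Now let one commodity send $\eta$ along a hub route and the rest around the ring. The resulting point has $z=\eta$ and lies in both $P_{LG}$ and $P_{CG}$. The slacks of these points form $\eta\,(M_N(H)+\gamma)$, which has the same nonnegative rank as $M_N(H)+\gamma$.

In each case, Proposition 2.1 and Theorem 4.3 give a size of at least $Nm^{2-\varepsilon/2}-1$. We have shown the following.

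**Theorem 5.2.** *For every $\varepsilon>0$ there is a $\gamma>0$ such that, for all large $k$ and all $n\ge2k$, there are instances with $n$ nodes, $k$ colors, and symmetric reload costs 1 and 2 for which the following hold.*

*(i) Every valid $\gamma$-strong model of the single-source RCSTP has size at least $n^2k^{2-\varepsilon}$.*

*(ii) Every valid $\gamma$-strong model of uncapacitated network design with per-unit reload costs has size at least $n^3k^{2-\varepsilon}$.*

*(iii) Every $\gamma$-strong model of the all-pairs RCSTP whose projection contains $P_{LG}$ or $P_{CG}$ has size at least $n^3k^{2-\varepsilon}$.*

These networks have $O(nk)$ edges, so the colored graph models have sizes $O(n^2k^2)$, $O(n^3k^2)$, and $O(n^3k^2)$. With $k=\lfloor n/2\rfloor$, part (iii) also shows that the LINE-GRAPH relaxation, which has $O(n^5)$ inequalities, can require $n^{5-o(1)}$ in any equivalent form.

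### 5.3. Stable Sets and Transportation Costs

The case $N=1$ of Theorem 4.3 applies directly to three familiar objects. The stable set polytope $\mathrm{STAB}(H)$ is the convex hull of the incidence vectors of the stable sets. A polyhedron between $\mathrm{STAB}(H)$ and $(1+\gamma)\,\mathrm{STAB}(H)$ contains these vectors and satisfies $x_u+x_v\le1+\gamma$ for $uv\in E$. The slacks form the transpose of $M_1(H)+\gamma$.

The edge polytope is the convex hull of the incidence vectors of the edges. It satisfies $\sum_{w\in S}x_w\le1$ for every stable set $S$, with slacks $M_1(H)$.

Finally, let $\mathrm{OT}_R(a,b)$ be the least cost of transporting a probability vector $a$ on the colors to a probability vector $b$. It is at least $\sum_w\varphi_S(w)(b_w-a_w)$ for every stable set $S$. Hence $(1+\gamma)z\ge\sum_w\varphi_S(w)(b_w-a_w)$ holds on the epigraph of $\mathrm{OT}_R/(1+\gamma)$. Take $a$ and $b$ to be the unit vectors at the left and right ends of an edge of $H$, and take $z=1$. These points lie in the epigraph of $\mathrm{OT}_R$, and their slacks form $M_1(H)+\gamma$. Proposition 2.1 now gives the following.

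**Theorem 5.3.** *For every $\varepsilon>0$ there is a $\gamma>0$ such that the following hold for all large $m$ and $k$.*

*(i) There is a bipartite graph $H$ with $m$ vertices on each side whose edge polytope and stable set polytope have extension complexity at least $m^{2-\varepsilon}$. So does every polyhedron between $\mathrm{STAB}(H)$ and $(1+\gamma)\,\mathrm{STAB}(H)$.*

*(ii) There is a metric $R$ on $k$ points, with distances 1 and 2, such that every polyhedron between the epigraphs of $\mathrm{OT}_R$ and $\mathrm{OT}_R/(1+\gamma)$ has extension complexity at least $k^{2-\varepsilon}$.*

Together with the upper bounds of [3, 8], part (i) shows that the worst-case extension complexity of both polytopes is $m^{2-o(1)}$.

## 6. SUMMARY AND CONCLUSIONS

We have shown that, in the worst case, the colored graph models of Gamvros, Gouveia, and Raghavan have the least size that their strength allows, up to a factor $k^{o(1)}$. This remains true when the table is a fixed metric with two values and the competing model is designed for that table. For all-pairs trees, the full bound covers models that contain the basic relaxation. We have not proved it for tighter models. The result is asymptotic: the table is random, $k$ must be very large, and $\gamma$ is very small.

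Two questions remain. The first is how size trades against larger losses in the bound. Every metric on $k$ colors has a 3-spanner with $O(k^{3/2})$ edges [1], and using it in place of the reload clique loses at most a factor 3. It is open which factors below 3 allow $k^{2-\Omega(1)}$ inequalities per node and commodity. The second question is to construct explicit tables, and explicit bipartite graphs, that attain our bound.
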